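\documentclass[11pt,abstract=on]{scrartcl}
\usepackage[a4paper,left=30mm,right=30mm,top=20mm,bottom=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Sig}{\mathrm{Sig}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\abc}{\textsc{abc}}

\title{Exponential Orthogonality of Path Signatures\\ and the Inconsistency of Signature ABC\\ on Long Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
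\maketitle

\begin{abstract}
\noindent Signature \abc{} compares one simulated time series with one observed time series through the distance between their path signatures. For a series of fixed length it recovers the exact posterior as the tolerance vanishes. We study what happens as the series grows. For a broad class of paths with mixing increments, and at almost every fixed scale, we prove that the signature becomes exponentially close to orthogonal to any given direction. In particular, the normalised signature kernel between two independent draws from the same model decays exponentially in their length. No assumption of high dimension or strong noise is needed. It follows that Signature \abc{} is inconsistent: unless the true parameter minimises the growth rate of the signature, a fixed neighbourhood of it contains none of the retained samples, even with a superpolynomial simulation budget. This already happens for the log-price of a geometric Brownian motion.
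\end{abstract}

\section{Introduction}

Many simulation models in economics, ecology and epidemiology must be fitted to a single recorded time series, without access to a likelihood. Approximate Bayesian computation (\abc) does this by keeping the parameters whose simulated output lies nearest to the data. Its success depends on the distance used.

\citet{dyer} proposed the distance between path signatures, which the signature kernel makes computable \citep{kiraly,salvi}. Since the signature determines a time-augmented path, this distance discards no information, and they deduced that the \abc{} posterior tends to the true posterior as the tolerance tends to zero. They also treated increasingly fine sampling of a fixed time interval. These results leave open a basic statistical question: if the system is observed for longer, does the method find the true parameter?

The question is one about angles. The norm of a signature grows exponentially with the length of the series. A simulation from the true model is therefore competitive only if its signature points in roughly the same direction as that of the data. An exponentially small cosine would favour simulations whose signatures are simply short. For a path with drift, one might expect a law of large numbers to keep the cosine away from that regime. For a path that moves along a line, this is indeed what happens.

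We prove that diffusive fluctuations off that line, however weak, make the cosine exponentially small (Theorem~\ref{thm:main}). The result covers discrete, multivariate and Hilbert-space-valued increments, under the assumptions of Section~\ref{sec:class}. We deduce that Signature \abc{} excludes the true parameter (Theorem~\ref{thm:abc}), and that normalised signature Gram matrices converge to the identity (Corollary~\ref{cor:gram}). Throughout, the distance is held fixed as the series grows.

\subsection{Background}

We know of no earlier theorem on the angle between the signatures of long random paths. The closest work falls into three groups.

\paragraph{Asymptotics of ABC} Posterior concentration is known for summary statistics that obey a law of large numbers \citep{frazier}, and for distances between empirical measures \citep{bernton,legramanti}. These arguments need two independent datasets from one model to become close. Theorem~\ref{thm:main} shows that signatures do the opposite.

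\paragraph{Asymptotics of signatures} The norms of high signature levels have been studied for smooth paths \citep{hambly,cass} and for Brownian motion \citep{boedihardjo}. Recent statistical guarantees concern many paths on a fixed interval \citep{bayer,horvath}, or averages over short blocks of one path \citep{schenck}. Exponential growth of the kernel is a recognised numerical difficulty \citep{cruz}. Nearly diagonal Gram matrices have long been observed for string kernels \citep{scholkopf}.

\paragraph{Subsequence models} The signature kernel is a sum over alignments of two sequences, and so resembles the partition function of a directed polymer. The result nearest to ours is that of \citet{jeong}, who prove a strict free energy gap between independent and planted pairs of binary strings in a subsequence-counting model. We borrow from such work on deletion channels the idea of drawing a gap from square-root fluctuations of blocks. Their weights are non-negative, and their planted model has an explicit normalisation. Here the weights may have either sign, and the normaliser is the random norm of the signature. Our passage from one finite length to an exponential rate is in the spirit of \citet{comets}.

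\section{Path signatures of long time series}

Let $\cH$ be a real separable Hilbert space and let $\cF=\bigoplus_{m\ge0}\cH^{\otimes m}$, with its Hilbert norm $\|\cdot\|$. We call $A_m$ the $m$th \emph{level} of $A\in\cF$, and its $m$ tensor factors its \emph{slots}. The product in the tensor algebra is written by juxtaposition. With $\|A\|_1=\sum_m\|A_m\|$, we have
\begin{equation}\label{eq:mult}
\|AB\|_1\le\|A\|_1\|B\|_1,\qquad \|AB\|\le\min\{\|A\|_1\|B\|,\ \|A\|\|B\|_1\}.
\end{equation}
The signature $\Sig(x)$ of a path $x$ has levels $\int_{t_1<\dots<t_m}\dd x_{t_1}\cdots\dd x_{t_m}$. It turns concatenation of paths into multiplication. If $A$ is the signature of a path with $1$-variation $V$, then $\|A_m\|\le V^m/m!$, and hence
\begin{equation}\label{eq:compare}
1\le\|A\|\le\|A\|_1\le\min\{e^V,\ C(1+V)^{1/2}\|A\|\}.
\end{equation}
Here and below, $C$ and $c$ are positive constants that may change from line to line. At scale $a>0$, the signature kernel and the signature distance are
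\[
k_a(x,y)=\ip{\Sig(ax)}{\Sig(ay)},\qquad \cD_a(x,y)=\|\Sig(ax)-\Sig(ay)\|^2 .
\]

\subsection{The class of simulators}\label{sec:class}

Let $(\xi_i)_{i\in\mathbb Z}$ be a stationary sequence in $\cH$. The path $x$ starts at $0$ and interpolates the points $x_i=\xi_1+\dots+\xi_i$ linearly. We write $S_{s,t}$ for the signature of $ax$ on $[s,t]$.

\begin{Assumption}[Mixing]\label{as:mix}
There are $C,c>0$ such that $\E e^{c\|\xi_1\|}\le C$ and
\[
|\Prob(E\cap E')-\Prob(E)\Prob(E')|\le Ce^{-cg}\,\Prob(E)\Prob(E')
\]
for all $g\ge1$, $E\in\sigma(\xi_i:i\le0)$ and $E'\in\sigma(\xi_i:i\ge g)$.
\end{Assumption}

The mixing condition holds for independent increments, and for hidden Markov models with a finite, irreducible and aperiodic hidden chain.

\begin{Assumption}[Non-degeneracy]\label{as:nondeg}
We have $\E\xi_1\ne0$, and there is a unit vector $\mathbf e$ orthogonal to $\E\xi_1$ such that $\lim_n n^{-1}\mathrm{Var}\ip{\mathbf e}{x_n}>0$.
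\end{Assumption}

Time augmentation guarantees that $\E\xi_1\ne0$. For independent increments, the second condition then says only that the path does not stay on a line.

\begin{Assumption}[Type of increments]\label{as:type}
One of the following holds.
\begin{enumerate}
\item[(a)] \emph{Acute increments.} $\ip{z}{z'}\ge0$ for all $z,z'$ in the support of $\xi_1$.
\item[(b)] \emph{Gaussian innovations.} $\xi_i=\eta_i+\Gamma_i\zeta_i$, where the $\zeta_i$ are independent standard Gaussian vectors in $\R^d$. The sequence of vectors $\eta_i\in\cH$ and linear maps $\Gamma_i:\R^d\to\cH$ is uniformly bounded and independent of $(\zeta_i)$. For some fixed unit vector $w$ and some $c>0$, the first column of $\Gamma_i$ is $\sigma_iw$ with $\sigma_i\ge c$, and $\mathrm{dist}(\eta_i,\R w)\ge c$.
\end{enumerate}
\end{Assumption}

Case (a) includes time-augmented cumulative sums of non-negative data. Case (b) includes time-augmented Gaussian random walks, with regime switching or irregular sampling if desired.

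\subsection{The growth rate}

By \eqref{eq:mult}, \eqref{eq:compare} and Kingman's subadditive theorem, almost surely
\begin{equation}\label{eq:lambda}
\lim_{n\to\infty}\frac1n\log\|S_{0,n}\|=\inf_n\frac1n\E\log\|S_{0,n}\|_1=:\lambda(a).
\end{equation}
This needs only ergodicity and integrable increments. The function $\varphi(u)=\lambda(e^u)$ is convex, being a limit of convex functions. Testing level $m$ against $z^{\otimes m}$ for unit vectors $z$ gives $\|S_{0,n}\|_1\ge e^{a\|x_n\|}$, so
\[
a\|\E\xi_1\|\le\lambda(a)\le a\,\E\|\xi_1\|.
\]

\begin{Definition}
The scale $a$ is \emph{regular} if there are $\rho$ and $C$ such that $\lambda(ae^u)\le\lambda(a)+\rho u+Cu^2$ for $|u|\le1$.
\end{Definition}

A convex function is twice differentiable almost everywhere, so Lebesgue-almost every scale is regular. Under Assumption~\ref{as:nondeg}, $\varphi$ is positive and tends to $0$ at $-\infty$, which forces $\rho>0$.

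\subsection{Exponential orthogonality}

Our main result is that no fixed linear functional keeps up with the norm.

\begin{Theorem}\label{thm:main}
Let Assumptions \ref{as:mix}--\ref{as:type} hold and let $a$ be regular. There is $\delta>0$ such that, for all sufficiently large $n$,
\[
\sup_{v\in\cF,\ \|v\|=1}\Prob\left\{|\ip{v}{S_{0,n}}|>e^{(\lambda(a)-\delta)n}\right\}\le e^{-\delta n}.
\]
Consequently, if $y$ is any path of locally bounded variation independent of $x$, and both are restricted to $[0,n]$, then almost surely
\[
\limsup_{n\to\infty}\frac1n\log\frac{|k_a(x,y)|}{\sqrt{k_a(x,x)\,k_a(y,y)}}\le-\delta .
\]
\end{Theorem}

\begin{Remark}
The fluctuation condition in Assumption~\ref{as:nondeg} cannot be removed. For two independent walks with positive scalar increments, the normalised kernel is $(1+o(1))\exp\{-a(\sqrt{x_n}-\sqrt{y_n})^2\}$. This has a positive limit in distribution when the walks have the same law.
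\end{Remark}

The proof, given in Appendix~\ref{app:proofs}, rests on two propositions. The first limits the cancellation that can occur when two stretches of path are joined. For integers $s\le t\le u$, put
\[
\Lambda(s,t,u)=\log\frac{\|S_{s,t}\|\,\|S_{t,u}\|}{\|S_{s,u}\|}.
\]

\begin{Proposition}\label{prop:join}
Let Assumptions \ref{as:mix} and \ref{as:type} hold. For integers $L\ge3$ and $0\le s\le t\le u\le L$, and for $\tau\ge1$,
\begin{equation}\label{eq:join}
\Prob\big\{\Lambda(s,t,u)>\tau\log L\ \big|\ \xi_i:\ i\notin(t,t+C\log L]\big\}\le C(\log L)e^{-c\sqrt\tau}
\end{equation}
on the event $\sum_{i=1}^t\|\xi_i\|\le L^2$, which has probability at least $1-Ce^{-cL}$. Moreover,
\begin{equation}\label{eq:mean}
\lambda(a)L\le\E\log\|S_{0,L}\|_1\le\lambda(a)L+C(\log L)^{1.1}.
\end{equation}
The constants depend only on those in the assumptions, and are uniform for $a$ in compact subsets of $(0,\infty)$.
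\end{Proposition}

The second proposition gives a gain at one large length $L$ that exceeds the loss in \eqref{eq:mean}.

\begin{Proposition}\label{prop:block}
Under the hypotheses of Theorem~\ref{thm:main}, for every large $L$ there is an event $G\in\sigma(\xi_1,\dots,\xi_L)$ with $\Prob(G)\ge1/2$ such that
\[
\sup_{\|v\|=1}\E\left[1_G\,\frac{\ip{v}{S_{0,L}}^2}{\|S_{0,L}\|^2}\right]\le\exp\{-(\log L)^{1.4}\}.
\]
\end{Proposition}

The idea behind Proposition~\ref{prop:block} is as follows. Consider the operator that deletes a letter $\mathbf e$ from a block of slots. On a signature, it acts as multiplication by the increment of $\ip{\mathbf e}{x}$ over the time interval that produced those slots. Its commutator with its adjoint is only of the order of the block length $\ell$. It therefore distinguishes increments that differ by about $\sqrt\ell$, which is the size of their random fluctuations. Different blocks act on different tensor factors, so their contributions multiply. The difficulty is that the time interval is not fixed, but is integrated over with signed weights.

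\section{Approximate Bayesian computation on long time series}

Let the observed path $y$ have $n$ increments. Signature \abc{} draws $N$ independent pairs $(\theta^{(i)},x^{(i)})$ from the prior $\pi$ and the simulator, independently of $y$. It retains the $M\ge1$ parameters with the smallest values of $\cD_a(x^{(i)},y)$. This is Algorithm~1 of \citet{dyer}.

\subsection{What the distance ranks}

Suppose that the law of $y$ and the scale $a$ satisfy the hypotheses of Theorem~\ref{thm:main}, with growth rate $\lambda_0$ and gap $\delta$. The first consequence makes no assumption on the simulator.

\begin{Proposition}\label{prop:rank}
Let $n$ be large and $N\le e^{\delta n/2}$. With probability at least $1-e^{-\delta n/2}$, for all $i,j\le N$,
\[
\|\Sig(ax^{(i)})\|>\|\Sig(ax^{(j)})\|+2e^{(\lambda_0-\delta)n}
\quad\Longrightarrow\quad \cD_a(x^{(i)},y)>\cD_a(x^{(j)},y).
\]
\end{Proposition}

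The signature of the data has norm $e^{\lambda_0n+o(n)}$. Among simulations of comparable size, the distance thus prefers the shorter signature, up to a negligible margin.

\subsection{Behaviour as $n\to\infty$}

To turn this into a statement about parameters, we need to know that the true model rarely produces a short signature.

\begin{Proposition}\label{prop:lower}
Let Assumptions \ref{as:mix} and \ref{as:type} hold, and let $\epsilon>0$. Then
\[
\Prob\{\|S_{0,n}\|\le e^{(\lambda(a)-\epsilon)n}\}\le\exp(-n^{0.28})
\]
for all $n$ beyond a threshold that depends only on $\epsilon$, $a$ and the constants in the assumptions.
\end{Proposition}

Let $(P_\theta)_{\theta\in\Theta}$, with $\Theta$ a subset of a Euclidean space, be a measurable family of stationary ergodic laws with integrable increments. Write $\lambda_\theta$ for the growth rate of $P_\theta$ at scale $a$.

\begin{Theorem}\label{thm:abc}
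Let $y\sim P_{\theta_0}$, where $P_{\theta_0}$ satisfies Assumption~\ref{as:nondeg} and $a$ is regular for it. Suppose that Assumptions \ref{as:mix} and \ref{as:type} hold with uniform constants near $\theta_0$, and that the finite-dimensional distributions of $P_\theta$ are weakly continuous at $\theta_0$. Suppose also that
\begin{equation}\label{eq:notmin}
\pi\{\theta:\lambda_\theta<\lambda_{\theta_0}\}>0 .
\end{equation}
Then there is a neighbourhood $U$ of $\theta_0$ with the following property. Whenever $M/N\to0$ and $N\le\exp(n^{1/4})$, the probability that Signature \abc{} retains any parameter in $U$ tends to $0$ as $n\to\infty$.
\end{Theorem}

This does not conflict with exactness in the limit of zero tolerance. It shows that no budget up to $\exp(n^{1/4})$ comes close to that limit. The same estimates apply to other methods built on the signature kernel.

\begin{Corollary}\label{cor:gram}
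Under the hypotheses of Theorem~\ref{thm:main}, take $N\le\exp(n^{1/4})$ independent copies of $x$ on $[0,n]$. With probability tending to one, their Gram matrix for the normalised signature kernel is within $e^{-\delta n/3}$ of the identity in operator norm.
\end{Corollary}

These four results are proved in Appendix~\ref{app:abc}.

\section{Examples}

\subsection{Geometric Brownian motion}

Sample the log-price at a fixed interval $\Delta$ and add the time channel. Then $\xi_i=(\Delta,\nu\Delta+\sigma\sqrt\Delta\,\zeta_i)$, where $\nu=\mu-\sigma^2/2$. Assumptions \ref{as:mix}, \ref{as:nondeg} and \ref{as:type}(b) hold, locally uniformly in $(\mu,\sigma)\in\R\times(0,\infty)$. Suppose that the prior has a positive density near $\theta_0$, and let $a$ be regular. We check \eqref{eq:notmin}.

The level-$m$ coefficient of the pure time word is $(a\Delta n)^m/m!$, which equals $e^{a\Delta n-o(n)}$ at $m=\lfloor a\Delta n\rfloor$. Theorem~\ref{thm:main} therefore gives $\lambda_{\theta_0}>a\Delta$. Now replace $(\nu,\sigma)$ by $(s\nu,s\sigma)$. The squared norm of the signature is a power series in $s^2$ with non-negative coefficients, so the growth rate is convex in $\log s$. It tends to $a\Delta$ as $s\to0$, and so it is strictly below $\lambda_{\theta_0}$ for every $s<1$. By \eqref{eq:lambda}, $\lambda_\theta$ is upper semicontinuous in $\theta$. Taking $s$ close to $1$ proves \eqref{eq:notmin}.

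Thus, for every such $\theta_0$ and almost every scale, Signature \abc{} eventually rejects a whole neighbourhood of the truth.

\subsection{Counts, graphs and other non-Euclidean data}

Let $(z_i)$ be a stationary sequence in a measurable space, mixing as in Assumption~\ref{as:mix}. Let $\kappa$ be a bounded measurable kernel with non-negative values and a separable feature space. Examples are a Gaussian kernel on vectors and a Weisfeiler--Lehman kernel on graphs with a fixed vertex set. Accumulating the features and adding time gives $\xi_i=(\Delta,\kappa(z_i,\cdot))$.

These increments are acute. Assumption~\ref{as:nondeg} holds as soon as $f(z_i)$ has positive long-run variance for one function $f$ in the feature space: take $\mathbf e$ proportional to $(-\E f(z_1)/\Delta,f)$. Theorem~\ref{thm:main} then applies. It applies in the same way to $\xi_i=(\Delta,z_i)$ for counts $z_i$ with an exponential moment.

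\section{Conclusion}

At almost every fixed scale, the signature of a long diffusive path becomes exponentially close to orthogonal to that of any independent path. The signature distance then ranks simulations from the true model behind simulations with a smaller growth rate. Injectivity of the signature therefore does not give consistent inference from one long series.

\subsection{Future work}

Our proof gives no useful numerical value for $\delta$. It leaves open the null set of irregular scales, and discrete increments that are not acute.

Two configurations used in the experiments of \citet{dyer} also lie outside our results. One is to divide the path by its range, so that the scale shrinks with $n$. The other is to lift a stationary series by a bounded static kernel without accumulating the features. The lifted path is then bounded, and Assumption~\ref{as:nondeg} fails. We make no claim about either case.

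Finally, those authors suggest comparing averages of signatures over short blocks. Such averages obey a law of large numbers and are not subject to the obstruction found here. Our results are a reason to prefer them on long series.

\begin{thebibliography}{99}\small
\bibitem[Bayer and Kellermann(2026)]{bayer} C. Bayer and J. Kellermann. Statistical guarantees for signature kernel ridge regression. arXiv:2611.17934, 2026.
\bibitem[Bernton et al.(2019)]{bernton} E. Bernton, P. E. Jacob, M. Gerber and C. P. Robert. Approximate Bayesian computation with the Wasserstein distance. \emph{J. R. Stat. Soc. B}, 81, 2019.
\bibitem[Boedihardjo and Geng(2019)]{boedihardjo} H. Boedihardjo and X. Geng. Tail asymptotics of the Brownian signature. \emph{Trans. Amer. Math. Soc.}, 372, 2019.
\bibitem[Cass et al.(2023)]{cass} T. Cass, R. Messadene and W. F. Turner. Signature asymptotics, empirical processes, and optimal transport. arXiv:2107.11203, 2023.
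\bibitem[Comets and Vargas(2006)]{comets} F. Comets and V. Vargas. Majorizing multiplicative cascades for directed polymers in random media. \emph{ALEA}, 2, 2006.
\bibitem[Cruz Mendez and Soto(2026)]{cruz} J. M. Cruz Mendez and C. J. Soto. Comparison of SRVF and signature kernels analyzing chromosomal conformations. arXiv:2611.39199, 2026.
\bibitem[Dieker and Saliola(2018)]{dieker} A. B. Dieker and F. V. Saliola. Spectral analysis of random-to-random Markov chains. \emph{Adv. Math.}, 323, 2018.
\bibitem[Dyer et al.(2021)]{dyer} J. Dyer, P. Cannon and S. M. Schmon. Approximate Bayesian computation with path signatures. arXiv:2106.12555, 2021.
\bibitem[Frazier et al.(2018)]{frazier} D. T. Frazier, G. M. Martin, C. P. Robert and J. Rousseau. Asymptotic properties of approximate Bayesian computation. \emph{Biometrika}, 105, 2018.
\bibitem[Hambly and Lyons(2010)]{hambly} B. Hambly and T. Lyons. Uniqueness for the signature of a path of bounded variation and the reduced path group. \emph{Ann. of Math.}, 171, 2010.
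\bibitem[Horvath et al.(2026)]{horvath} B. Horvath, W. Su, W. Su, B. Wang and R. Zhang. How fast do signatures learn? Statistical theory and applications for path regression. arXiv:2607.17865, 2026.
\bibitem[Ibragimov(1962)]{ibragimov} I. A. Ibragimov. Some limit theorems for stationary processes. \emph{Theory Probab. Appl.}, 7, 1962.
\bibitem[Jeong and Pernice(2026)]{jeong} R. Jeong and F. Pernice. The random subsequence model and uniform codes for the deletion channel. arXiv:2604.07234, 2026.
\bibitem[Kir\'aly and Oberhauser(2019)]{kiraly} F. J. Kir\'aly and H. Oberhauser. Kernels for sequentially ordered data. \emph{J. Mach. Learn. Res.}, 20, 2019.
\bibitem[Legramanti et al.(2025)]{legramanti} S. Legramanti, D. Durante and P. Alquier. Concentration of discrepancy-based approximate Bayesian computation via Rademacher complexity. \emph{Ann. Statist.}, 53, 2025.
\bibitem[Levin(1964)]{levin} B. Ya. Levin. \emph{Distribution of Zeros of Entire Functions}. American Mathematical Society, 1964.
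\bibitem[Popescu(1995)]{popescu} G. Popescu. Multi-analytic operators on Fock spaces. \emph{Math. Ann.}, 303, 1995.
\bibitem[Salvi et al.(2021)]{salvi} C. Salvi, T. Cass, J. Foster, T. Lyons and W. Yang. The signature kernel is the solution of a Goursat PDE. \emph{SIAM J. Math. Data Sci.}, 3, 2021.
\bibitem[Schenck(2026)]{schenck} B. Schenck. Finite-sample bounds for expected signature estimation under weak and long-range dependence. arXiv:2605.20541, 2026.
\bibitem[Sch\"olkopf et al.(2002)]{scholkopf} B. Sch\"olkopf, J. Weston, E. Eskin, C. Leslie and W. S. Noble. A kernel approach for learning from almost orthogonal patterns. In \emph{ECML}, 2002.
\end{thebibliography}

\appendix

\section{The deletion operator}

Let $\cF_{\le m}$ consist of the tensors with no level above $m$. On these spaces define
\[
\partial(z_1\cdots z_m)=\sum_{j=1}^m\ip{\mathbf e}{z_j}\,z_1\cdots z_{j-1}z_{j+1}\cdots z_m .
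\]
Its formal adjoint $\partial^*$ sums the insertions of $\mathbf e$ into all $m+1$ gaps of a word. The commutation relation in the next proof is known from card shuffling \citep{dieker}.

\begin{Lemma}\label{lem:ladder}
Let $\alpha\in\R$, let $\mathcal K$ be a Hilbert space, and let $B=\partial-\alpha$ act on the first factor of $\psi\in\cF_{\le m}\otimes\mathcal K$.
\begin{enumerate}
\item[(a)] $\|B^*\psi\|^2\le\|B\psi\|^2+(2m+1)\|\psi\|^2$.
\item[(b)] If $\|B^r\psi\|\le R^r\|\psi\|$ for some integer $r\ge1$ and $R>0$, then $\|B^j\psi\|\le\{R^2+r(2m+1)\}^{j/2}\|\psi\|$ for $0\le j\le r$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) Apply $\partial\partial^*$ to a word of length $l$. Deleting the inserted letter gives $l+1$ copies of the word. Deleting the original letter $z_j$ merges its two adjacent gaps. This gives the terms of $\partial^*\partial$, and one extra term in which $z_j$ is replaced by $\ip{\mathbf e}{z_j}\mathbf e$. So on level $l$, the operator $\partial\partial^*-\partial^*\partial$ equals $l+1$ plus a sum of $l$ orthogonal projections. The same holds for $BB^*-B^*B$.

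(b) Put $q_i=\|B^i\psi\|^2/\|B^{i-1}\psi\|^2$, with $0/0=0$. From $\|B^i\psi\|^2=\ip{B^*B^i\psi}{B^{i-1}\psi}$ and (a), we obtain $q_i\le q_{i+1}+2m+1$. If $q_i\le R^2+r(2m+1)$ for all $i\le j$, we are done. Otherwise $q_i>R^2$ for all $j<i\le r$, and then $\|B^j\psi\|\le R^{j-r}\|B^r\psi\|\le R^j\|\psi\|$.
\end{proof}

\begin{Lemma}\label{lem:proj}
Fix integers $\ell,r\ge1$. There are orthogonal projections $\Pi(\alpha)$ on $\cF_{\le2\ell}$, for $\alpha\in\R$, such that
\[
\|\psi-\Pi(\alpha)\psi\|\le\ell^{-r/2}\|(\partial-\alpha)^r\psi\|\qquad(\psi\in\cF_{\le2\ell}\otimes\mathcal K),
\]
and $\|\Pi(\alpha)\Pi(\beta)\|\le1/2$ whenever $|\alpha-\beta|\ge12\sqrt{r\ell}$.
\end{Lemma}

\begin{proof}
Regard $(\partial-\alpha)^r$ as a bounded operator on $\cF_{\le2\ell}$. Let $\Pi(\alpha)$ be the spectral projection of its absolute value onto $[0,\ell^{r/2}]$. The first claim is immediate. Let $\psi$ and $\psi'$ be unit vectors in the ranges of $\Pi(\alpha)$ and $\Pi(\beta)$. Lemma~\ref{lem:ladder} gives $\|(\partial-\alpha)\psi\|^2\le6r\ell$ and $\|(\partial-\beta)^*\psi'\|^2\le11r\ell$. Hence
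\[
|\alpha-\beta|\,|\ip{\psi}{\psi'}|=|\ip{\psi}{(\partial-\beta)^*\psi'}-\ip{(\partial-\alpha)\psi}{\psi'}|\le6\sqrt{r\ell}.\qedhere
\]
\end{proof}

Write $X_t=\ip{\mathbf e}{x_t}$. For a path on $[s_0,s_1]$, a continuous function $F$ and $m\ge p+l$, set
\[
I_m(F;p,l)=\int_{s_0<t_1<\dots<t_m<s_1}F(t_p,t_{p+l+1})\,\dd x_{t_1}\cdots\dd x_{t_m},\qquad t_0=s_0,\quad t_{m+1}=s_1 .
\]

\begin{Lemma}\label{lem:tele}
Applying $\partial$ to slots $p+1,\dots,p+l+1$ of $I_{m+1}(F;p,l+1)$ gives $I_m(\tilde F;p,l)$, where $\tilde F(s,t)=(X_t-X_s)F(s,t)$.
\end{Lemma}

\begin{proof}
Integrate out the deleted variable and renumber the others. Deleting slot $j$ contributes the factor $X_{t_j}-X_{t_{j-1}}$, and the weight becomes $F(t_p,t_{p+l+1})$ for every $j$. The sum over $j$ telescopes.
\end{proof}

\section{Proofs}\label{app:proofs}

We absorb the scale into the increments, so that $a=1$ and $\lambda=\lambda(1)$. Assumption~\ref{as:mix} has two consequences, both obtained by induction on the number of groups.
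\begin{enumerate}
\item[(M1)] The joint law of $J$ disjoint groups of consecutive increments is at most $C^J$ times the product of their laws.
\item[(M2)] For large $L$, the joint law of at most $L$ such groups, at mutual distance at least $\log^2L$, lies between $1/2$ and $2$ times the product of their laws.
\end{enumerate}

\subsection{Proof of Proposition~\ref{prop:join}}

In the acute case, expand $\|S_{s,t}S_{t,u}\|^2$ by levels. Every term is an integral of products of inner products of increments, and so is non-negative. The diagonal terms sum to $\|S_{s,t}\|^2\|S_{t,u}\|^2$. Thus $\Lambda\le0$, and \eqref{eq:join} holds.

In the Gaussian case, we first show that some choice of $O(\log L)$ innovations prevents cancellation. We then use analyticity to show that most choices do.

For $\|A\|_1<\infty$ and $l\ge1$, define $R_l(A)\in\cH^{\otimes l}$ by $\ip{R_l(A)}{z}=\ip{Az}{A}$. These are the coefficients of a multi-Toeplitz operator in the sense of \citet{popescu}. Put $R=\sum_{l\ge1}R_l(A)$ and $\mathcal C(A)=\|R\|_1\le\|A\|_1^2$. Expanding by levels gives
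\begin{equation}\label{eq:toeplitz}
\ip{AB}{AB'}=\|A\|^2\ip{B}{B'}+\ip{B}{RB'}+\ip{RB}{B'} .
\end{equation}
In particular, $\|AB\|^2\ge\frac12\|A\|^2\|B\|^2$ for every $B$ once $\mathcal C(A)\le\frac14\|A\|^2$.

\begin{Lemma}\label{lem:contract}
Let $f_1,f_2$ be orthogonal to the unit vector $w$, with norms in a fixed compact subset of $(0,\infty)$. For every $A\ne0$ with $\|A\|_1<\infty$, there is $\tilde u$ such that
\[
\|A\tilde u\|\ge\tfrac12\|A\|,\qquad\frac{\mathcal C(A\tilde u)}{\|A\tilde u\|^2}\le0.8\,\frac{\mathcal C(A)}{\|A\|^2}+0.02 .
\]
Here $\tilde u$ is a linear combination of at most two partial derivatives of $\exp(f_1+s_1w)\exp(f_2+s_2w)$ at $s_1=s_2=0$. The orders and the coefficients are bounded in terms of the compact set alone.
\end{Lemma}

\begin{proof}
Let $U_k(f)$ be the $k$th derivative of $\exp(f+sw)$ at $s=0$. Its part containing $j$ letters $f$ is $k!/(k+j)!$ times the sum of all words with $k$ letters $w$ and $j$ letters $f$. This part has norm at most $\|f\|^jk^{-j/2}/\sqrt{j!}$. With errors measured in $\|\cdot\|_1$, we claim that
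\begin{align*}
U_{k+1}(f_1)U_{k+1}(f_2)&=w^{2k+2}+O(k^{-1/2}),\\
k\{U_k(f_1)U_{k+1}(f_2)-U_{k+1}(f_1)U_k(f_2)\}&=w^k(f_2w-wf_1)w^k+O(k^{-1/2}).
\end{align*}
The first line follows from the norm bound. For the second, sort the words inside the braces by the number $j$ of letters other than $w$. Say that such a letter is at position $i$ if $i$ letters $w$ precede it. Words with different positions are orthogonal.
\begin{itemize}
\item The terms with $j=0$ cancel. Those with $j\ge3$ have total norm $O(k^{-3/2})$.
\item For $j=1$, the letter $f_2$ at position $k$ has coefficient $1/(k+2)$, and the letter $f_1$ at position $k+1$ has coefficient $-1/(k+2)$. The other $O(k)$ coefficients are $O(k^{-2})$.
\item For $j=2$, if neither position is $k$ or $k+1$, both products contain the same word with coefficient $k^{-2}+O(k^{-3})$. There are $O(k^2)$ such words. The other $O(k)$ words have coefficients $O(k^{-2})$.
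\end{itemize}
Each error has norm $O(k^{-3/2})$, which proves the claim.

Let $\hat y$ be the unit tensor proportional to $f_2w-wf_1$. Put $u_1=w^{2k+2}$ and $u_2=w^k\hat yw^k$. Fix $k\ge2$ so large that the two combinations above, suitably normalised, give $\tilde u_1,\tilde u_2$ with $\|\tilde u_i-u_i\|_1\le\epsilon:=0.005$.

Write $u_i^*$ for contraction of the first $2k+2$ slots against $u_i$. For $z\in\cH^{\otimes l}$ with $l\ge1$, we have
\begin{equation}\label{eq:threehalves}
\|u_1^*(zu_1)\|+\|u_2^*(zu_2)\|\le\tfrac32\|z\|.
\end{equation}
Indeed, there are four cases.
\begin{itemize}
\item If $l\ge k+2$, the two terms involve only the components of $z$ that begin with $w^{k+2}$ and with $w^k\hat y$, respectively. These are orthogonal, so the sum is at most $\sqrt2\|z\|$.
\item If $l=k+1$, the same holds with the components along $w^{k+1}$ and $w^kf_2$.
\item If $2\le l\le k$, the second term vanishes, because $\hat y$ is contracted against $ww$.
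\item If $l=1$, the second term is at most $\|z\|\,|\ip{f_1}{f_2}|/(\|f_1\|^2+\|f_2\|^2)\le\|z\|/2$.
\end{itemize}

By \eqref{eq:toeplitz}, $R_l(Au_i)=u_i^*(R_l(A)u_i)$. So \eqref{eq:threehalves} gives $\mathcal C(Au_i)\le\frac34\mathcal C(A)$ for at least one $i$. Splitting $u$, $u'$ and $R$ into levels in \eqref{eq:toeplitz} also gives
\[
\sum_{l\ge1}\ \sup_{z\in\cH^{\otimes l},\,\|z\|=1}|\ip{Auz}{Au'}|\le\{\|A\|^2+2\mathcal C(A)\}\|u\|_1\|u'\|_1 .
\]
Hence $\mathcal C(A\tilde u_i)\le\frac34\mathcal C(A)+(2\epsilon+\epsilon^2)\{\|A\|^2+2\mathcal C(A)\}$. Since $\|A\tilde u_i\|\ge(1-\epsilon)\|A\|$ by \eqref{eq:mult}, the lemma follows.
\end{proof}

We use Cartan's estimate in the following form \citep[Chapter~I, Theorem~11]{levin}. Let $g$ be entire, with $\|g\|\le e^{H}$ on $|z|\le6D$ and $\|g(0)\|\ge e^{-H}$, where $H>0$. Then, for every $\tau>0$, we have $\|g(z)\|\ge e^{-\tau H}$ on $|z|\le D$, outside discs whose radii sum to at most $CDe^{-c\tau}$. For Hilbert-space-valued $g$, this follows from the scalar statement applied to the component of $g$ along $g(0)$.

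\begin{proof}[Proof of Proposition~\ref{prop:join}]
Consider the Gaussian case. Let $n_0=2\lceil C_0\log L\rceil$, with $C_0$ large. Condition on all $(\eta_i,\Gamma_i)$ and on the $\zeta_i$ with $i\notin(t,t+n_0]$. The remaining innovations form a standard Gaussian vector $\zeta$ of dimension $d_0=dn_0\asymp\log L$.

The $1$-variation $V$ of $x$ on $[t,t+n_0]$ is at most $C(d_0+\sqrt{d_0}\|\zeta\|)$. It therefore exceeds $\frac12\tau\log L$ with probability at most $Ce^{-c\tau}$. If $u<t+n_0$, then $\Lambda\le2V$, because $S_{t,u}$ and its inverse both have $\|\cdot\|_1$-norm at most $e^V$. This settles that case.

Otherwise put $A=S_{s,t}$, $B=S_{t+n_0,u}$ and
\[
F(\zeta)=\frac{A\,\prod_{t<i\le t+n_0}\exp(\eta_i+\Gamma_i\zeta_i)\,B}{\|A\|\|B\|}.
\]
Then $\Lambda\le V-\log\|F(\zeta)\|$. On the stated event, $\|A\|_1\le CL\|A\|$. So $F$ extends to an entire function with $\|F(\zeta)\|\le\exp(Cd_0+C\sqrt{d_0}\|\zeta\|)$.

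Let $f_i$ be the component of $\eta_i$ orthogonal to $w$. By varying the first coordinate of $\zeta_i$ and setting the others to zero, we obtain every increment $f_i+s_iw$. Apply Lemma~\ref{lem:contract} to the $n_0/2$ successive pairs of increments. The ratio $\mathcal C/\|\cdot\|^2$ starts below $CL^2$, so it ends below $1/4$ if $C_0$ is large. By \eqref{eq:toeplitz}, some linear combination of partial derivatives of $F$ in the variables $s_i$, at $s=0$, has norm at least $e^{-Cd_0}$. The derivatives have bounded order in each variable, and the absolute values of the coefficients sum to at most $e^{Cd_0}$.

Cauchy's estimate on the unit polydisc now gives a complex point $\zeta'$ with $\|\zeta'\|\le C\sqrt{d_0}$ and $\|F(\zeta')\|\ge e^{-Cd_0}$. Apply Cartan's estimate to $z\mapsto F(\mathrm{Re}\,\zeta'+(\mathrm i+z)\,\mathrm{Im}\,\zeta')$, with $D=2$ and a large constant in place of $\tau$. The exceptional discs do not cover the segment $-\mathrm i+[-1,1]$. So there is a real point $\zeta''$ that satisfies the same two bounds, with a larger $C$.

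Write $\zeta=\zeta''+\varrho\,\vartheta$ in polar coordinates. Given the direction $\vartheta$, the density of $\varrho$ is proportional to $\varrho^{d_0-1}e^{-\varrho^2/2-b\varrho}$, with $|b|\le C\sqrt{d_0}$. Its mode is at least $c\sqrt{d_0}$, so the second derivative of its logarithm is bounded to the right of the mode. The density is therefore bounded by a constant.

Apply Cartan's estimate to $z\mapsto F(\zeta''+z\vartheta)$, with $D=C\sqrt{\tau d_0}$ and $H=Cd_0\sqrt\tau$. This gives
\[
\Prob\{\log\|F(\zeta)\|<-\tfrac12\tau\log L\}\le C\sqrt{\tau d_0}\,e^{-c\sqrt\tau}+\Prob(\varrho>D)\le C(\log L)e^{-c\sqrt\tau},
\]
which proves \eqref{eq:join}. The conditioning event fails with probability at most $L\,\Prob(\|\xi_1\|>L)\le Ce^{-cL}$.

In both cases, $\Lambda$ is at most the $1$-variation of the path. Integrating \eqref{eq:join} thus gives $\E\Lambda^+\le C(\log L)^{1.1}$. So $f(L)=\E\log\|S_{0,L}\|$ satisfies $f(2L)\ge2f(L)-C(\log L)^{1.1}$. Iterating along $L,2L,4L,\dots$ gives $f(L)\le\lambda L+C(\log L)^{1.1}$. Together with \eqref{eq:compare} and \eqref{eq:lambda}, this proves \eqref{eq:mean}.
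\end{proof}

\subsection{Proof of Proposition~\ref{prop:block}}

All statements in this subsection are for sufficiently large $L$. Write $S=S_{0,L}$, and set
\[
\ell=\lfloor L^{0.95}\rfloor,\quad K=\lfloor L^{0.04}\rfloor,\quad\omega=\lfloor L^{0.9}\rfloor,\quad h=\lfloor L^{1/2}\rfloor,\quad r=\lceil(\log L)^{1/2}\rceil .
\]
We shall cut the first slots of $S$ into $K$ blocks of length about $\ell$. The end of block $b$ corresponds approximately to the time $T_b=b\lfloor\ell/\rho\rfloor$. Define the windows $\mathcal W_b=[T_b-\omega,T_b+\omega]$ and, for $2\le b\le K$, the increments
\[
\alpha_b=X_{T_b-2\omega}-X_{T_{b-1}+2\omega}.
\]
Cutting the path at the endpoints of $\mathcal W_{b-1}$ and $\mathcal W_b$ gives $S=P\,W\,P'\,W'\,P''$, where $W$ and $W'$ are the signatures over the two windows. Call block $b$ \emph{good} if
\[
\|P\|\|W\|\|P'\|\|W'\|\|P''\|\le\exp\{(\log L)^{1.3}\}\|S\|.
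\]

\begin{Lemma}\label{lem:typical}
There is an event $G_0\in\sigma(\xi_1,\dots,\xi_L)$, with probability tending to one, on which the following hold.
\begin{enumerate}
\item[(i)] $\|\xi_i\|\le\log^2L$ for $1\le i\le L$, and $|X_t-X_s|\le L^{0.005}(1+|t-s|)^{1/2}$ for $s,t\in[0,L]$.
\item[(ii)] For real $0\le s\le t\le L$, we have $\|S_{s,t}\|_1\le\exp\{\lambda(t-s)+L^{0.7}\}$ and, for all $m$,
\[
\|(S_{s,t})_m\|\le\exp\{\lambda(t-s)-L^{-0.15}|m-\rho(t-s)|+CL^{0.7}\}.
\]
\item[(iii)] $\|S\|\ge\exp(\lambda L-L^{0.71})$.
\item[(iv)] $\Lambda(s,t,u)\le L^{0.005}$ for all integers $0\le s\le t\le u\le L$.
\end{enumerate}
\end{Lemma}

\begin{proof}
The first part of (i) follows from the exponential moment. For the second, split the indices into residue classes modulo $\lceil\log^2L\rceil$. By (M2) and the Marcinkiewicz--Zygmund inequality, for integers $s<t$ the variable $X_t-X_s$ has $p$th moment norm at most $C_p(\log^2L)\sqrt{t-s}$, for every $p$. Take $p$ large and apply a union bound.

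For (ii), fix $u\in\{0,\pm L^{-0.15}\}$ and cut the path into pieces of $n_1=\lfloor L^{1/3}\rfloor$ steps. Let $Z_j$ be the logarithm of the $\|\cdot\|_1$-norm of the signature of piece $j$ at scale $e^u$. By \eqref{eq:mean}, $\E Z_j\le\varphi(u)n_1+C(\log L)^{1.1}$. By \eqref{eq:compare}, every moment norm of $Z_j$ is $O(n_1)$. Treat even and odd $j$ separately and use (M2). The centred sum over any run of consecutive $j$ then has every moment norm $O(L^{2/3})$. By (i), the incomplete pieces at the ends contribute $O(n_1\log^2L)$. So, with probability tending to one,
\[
\sum_me^{um}\|(S_{s,t})_m\|\le\exp\{\varphi(u)(t-s)+L^{0.7}\}\quad\text{for all }s\le t .
\]
Regularity of the scale gives $\varphi(u)\le\lambda+\rho u+Cu^2$, and (ii) follows.

The same decomposition shows that $Z=\log\|S\|_1-\lambda L$ has $\E Z^+\le L^{0.7}$. Since $\E Z\ge0$, also $\E Z^-\le L^{0.7}$. Markov's inequality and \eqref{eq:compare} give (iii). Finally, (iv) follows from \eqref{eq:join} by a union bound.
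\end{proof}

The loss allowed by (iv) is far too large for our purpose. The next lemma removes it by means of Lemma~\ref{lem:ladder}.

\begin{Lemma}\label{lem:window}
Work on $G_0$. Let $W$ be the signature over a window $[s_0,s_1]$, and let $s_*\in[0,L]$ be within $3\omega$ of every point of that window. For $l\ge1$, let $W^{[i,l]}$ have levels
\[
\int_{s_0<t_1<\dots<t_m<s_1}(X_{t_l}-X_{s_*})^i\,\dd x_{t_1}\cdots\dd x_{t_m}\quad(m\ge l),
\]
and zero below level $l$. Then $\|W^{[i,l]}\|\le L\,(3L^{0.46})^i\|W\|$ for $0\le i\le r$.
\end{Lemma}

\begin{proof}
Split every level of $W$ into a prefix and a suffix in all possible ways, and call the sum $\psi^\infty\in\cF\otimes\cF$. Let $B=\partial-(X_{s_*}-X_{s_0})$ act on the prefix. Lemma~\ref{lem:tele} with $p=0$ gives
\begin{equation}\label{eq:split}
B^i\psi^\infty=(X_{s_1}-X_{s_*})^i\,W\otimes1+\int_{s_0}^{s_1}(X_t-X_{s_*})^i\,S_{s_0,t}\otimes(\dot x_tS_{t,s_1})\,\dd t .
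\end{equation}
The components with a prefix of length $l-1$ and a non-empty suffix make up $W^{[i,l]}$. So it suffices to bound $\|B^i\psi^\infty\|$.

Let $m_0=\lfloor L^{0.91}\rfloor$ and $i_0=\lceil L^{0.01}\rceil$. Let $\psi$ be the part of $\psi^\infty$ of total level at most $m_0$. The window has $1$-variation at most $2\omega\log^2L$, so $\|W_m\|\le4^{-m}$ for $m>m_0$. For such $m$, the norm of $B$ on $\cF_{\le m}$ is at most $2m$. Hence, for $i\le i_0$,
\[
\|B^i(\psi^\infty-\psi)\|\le\sum_{m>m_0}(2m)^{i_0+1}4^{-m}\le\tfrac12 .
\]
Also $\frac12\|W\|\le\|\psi\|\le(m_0+1)^{1/2}\|W\|$.

By (i) and (iv), the norm of \eqref{eq:split} is at most $(2L^{0.455})^i\exp(2L^{0.005})\|W\|$. Here rounding $t$ to an integer costs a factor of at most $\exp(2\log^2L)$, which has been absorbed. Taking $i=i_0$ gives $\|B^{i_0}\psi\|\le L^{0.46\,i_0}\|\psi\|$. Lemma~\ref{lem:ladder}(b) then gives $\|B^i\psi\|\le(3L^{0.46})^i\|\psi\|$ for all $i\le i_0$, and the claim follows.
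\end{proof}

\begin{Lemma}\label{lem:weight}
Work on $G_0$, and let $b$ be good. Let $p,q$ be integers with $|p-\rho T_{b-1}|\le2Kh$ and $|q-\rho T_b|\le2Kh$. Let $V_j(p,q)$ have levels
\[
\int_{0<t_1<\dots<t_m<L}(X_{t_q}-X_{t_p}-\alpha_b)^j\,\dd x_{t_1}\cdots\dd x_{t_m},
\]
where $t_i=L$ for $i>m$. Then, for $0\le j\le r$,
\[
\|V_j(p,q)\|\le L^{0.46j}\exp\{2(\log L)^{1.3}\}\|S\| .
\]
\end{Lemma}

\begin{proof}
First consider the region where $t_p\notin\mathcal W_{b-1}$ or $t_q\notin\mathcal W_b$. The weight is at most $L^r$ in absolute value. For the levels $m\ge q$, fix $t_p=s$ and $t_q=t$. Integrating out the other variables gives
\[
(S_{0,s})_{p-1}\,\dot x_s\,(S_{s,t})_{q-p-1}\,\dot x_t\,S_{t,L}.
\]
In this region, $|p-1-\rho s|+|q-p-1-\rho(t-s)|\ge\rho\omega/2$. By (ii), the norm of the product is at most $\exp(\lambda L-cL^{0.75})$. For each level $m<q$, the same argument applies with at most one variable fixed, because $\rho L-m\ge\rho L/2$. By (iii), the whole region contributes at most $\exp(-L^{0.72})\|S\|$.

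In the remaining region, write
\[
X_{t_q}-X_{t_p}-\alpha_b=(X_{t_q}-X_{T_b-2\omega})-(X_{t_p}-X_{T_{b-1}+2\omega})
\]
and expand the $j$th power. Let $m_1,m_2,m_3$ be the numbers of integration variables in the first three of the five pieces of the path. The contribution of this region is
\[
\sum_{i=0}^j(-1)^i\binom ji\sum_{\substack{m_1<p\\ m_1+m_2+m_3<q}}P_{m_1}\,W^{[i,\,p-m_1]}_{m_2}\,P'_{m_3}\,W'^{\,[j-i,\,q-m_1-m_2-m_3]}\,P'' .
\]
The inner sum has at most $L^3$ terms. By Lemma~\ref{lem:window}, \eqref{eq:mult} and \eqref{eq:compare}, the total has norm at most
\[
L^{C}(6L^{0.46})^j\,\|P\|\|W\|\|P'\|\|W'\|\|P''\|.
\]
Since $b$ is good and $6^r\le L$, the lemma follows.
\end{proof}

We now place the blocks in separate tensor factors. Deletion shortens a block, so we average over block lengths with a slowly varying weight. Let $\chi(l)$ be proportional to $\binom{h}{l-\ell}$, with $\sum_l\chi(l)^2=1$. Define
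\[
\Psi A=\sum_{l_1,\dots,l_K}\chi(l_1)\cdots\chi(l_K)\,A^{(l_1,\dots,l_K)}\ \in\ (\cF_{\le2\ell})^{\otimes K}\otimes\cF .
\]
Here $A^{(l_1,\dots,l_K)}$ consists of the levels $m\ge l_1+\dots+l_K$ of $A$, split into consecutive blocks of lengths $l_1,\dots,l_K$ and a remainder.

The summands are orthogonal. So $\Psi^*\Psi$ multiplies each level by a number in $[0,1]$, and this number is $1$ for $m\ge2K\ell$. On $G_0$, parts (ii) and (iii) of Lemma~\ref{lem:typical} show that the levels of $S$ below $2K\ell$ have total norm at most $\exp(-L^{0.72})\|S\|$. Write $\partial_b$ and $\Pi_b(\alpha)$ for the operators of Lemma~\ref{lem:proj} acting on factor $b$.

\begin{Lemma}\label{lem:eigen}
On $G_0$, every good block $b$ satisfies
\[
\|\Psi S-\Pi_b(\alpha_b)\Psi S\|\le\epsilon_L\|S\|,\qquad\epsilon_L:=\exp\{-0.01(\log L)^{1.5}\}.
\]
\end{Lemma}

\begin{proof}
Let $(\mathsf T\chi)(l)=\chi(l+1)$. By Parseval's identity, $\|(\mathsf T-1)^i\chi\|_2^2$ is $4^i$ times the $i$th moment of a $\mathrm{Beta}(\frac12,h+\frac12)$ variable. Thus $\|(\mathsf T-1)^i\chi\|_2\le(4r/h)^{i/2}\le L^{-0.2i}$ for $i\le r$.

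In the component indexed by $(l_1,\dots,l_K)$, put $p=l_1+\dots+l_{b-1}$, $q=p+l_b+1$ and $Y=X_{t_q}-X_{t_p}$. By Lemma~\ref{lem:tele}, $\partial_b^{\,j}$ replaces the factor $\chi(l_b)$ by $Y^j(\mathsf T^j\chi)(l_b)$ inside the iterated integral. Hence $(\partial_b-\alpha_b)^r$ replaces it by
\[
(Y\mathsf T-\alpha_b)^r\chi(l_b)=\sum_{j=0}^r\binom rj(Y-\alpha_b)^j\,\alpha_b^{r-j}\,\mathsf T^j(\mathsf T-1)^{r-j}\chi(l_b).
\]
All pairs $(p,q)$ that occur satisfy the conditions of Lemma~\ref{lem:weight}, and $|\alpha_b|\le L^{1/2}$ by (i). It follows that
\[
\|(\partial_b-\alpha_b)^r\Psi S\|\le(2L^{0.46})^r\exp\{2(\log L)^{1.3}\}\|S\| .
\]
Since $\sqrt\ell\sim L^{0.475}$, Lemma~\ref{lem:proj} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:block}]
Call block $b$ \emph{high} if $\alpha_b\ge24\sqrt{r\ell}$, and \emph{low} if $\alpha_b\le12\sqrt{r\ell}$. By Chebyshev's inequality, a block is low with probability $1-o(1)$. Let $p_L$ be the probability that it is high.

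We claim that $p_L\ge L^{-0.01}$. Divide the increments in $\alpha_b$ into $r$ equal groups at mutual distance at least $\log^2L$, leaving $O(r\log^2L)$ increments over. The central limit theorem holds under Assumptions \ref{as:mix} and \ref{as:nondeg} \citep{ibragimov}. So each group sum exceeds $25\sqrt{\ell/r}$ with probability at least $c$. By (M2), all of them do with probability at least $c^r/2$. The leftover increments sum to at most $\log^5L$ in absolute value, except with probability $CL\exp(-c\log^2L)$. This proves the claim.

The logarithm of the ratio that defines a good block is a sum of four terms $\Lambda(s,t,L)$, with $t\in\{T_{b-1}\pm\omega,\,T_b\pm\omega\}$. The variable $\alpha_b$ involves no increment within $C\log L$ of these times. So \eqref{eq:join}, with $\tau=\frac14(\log L)^{0.3}$, gives
\[
\Prob(b\text{ is not good})=o(1),\qquad\Prob(b\text{ is high and not good})=o(p_L).
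\]
Let $G$ be the event that $G_0$ holds, that at least $K/2$ blocks are good and low, and that at most $p_LK/8$ blocks are high and not good. By Markov's inequality, $\Prob(G)\to1$.

Let $x$ and $x'$ be independent copies of the path, with normalised signatures $\hat S$ and $\hat S'$ and corresponding events $G$ and $G'$. Condition on $x'$, and suppose that $G'$ holds. By (M2) and the Chernoff bound, at least $p_LK/4$ of the good low blocks of $x'$ are high for $x$, except with probability $2e^{-p_LK/16}$.

Outside this exception, and on $G$, there is thus a set $\mathcal B$ of at least $p_LK/8\ge L^{0.02}$ blocks that are good for both paths and satisfy $|\alpha_b-\alpha_b'|\ge12\sqrt{r\ell}$. Put $\Pi=\prod_{b\in\mathcal B}\Pi_b(\alpha_b)$ and $\Pi'=\prod_{b\in\mathcal B}\Pi_b(\alpha'_b)$. Different blocks act on different tensor factors, so $\|\Pi\Pi'\|\le2^{-|\mathcal B|}$ by Lemma~\ref{lem:proj}. By Lemma~\ref{lem:eigen}, $\Pi$ moves $\Psi\hat S$ by at most $K\epsilon_L$, and likewise for $\Pi'$ and $\Psi\hat S'$. Hence
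\[
|\ip{\hat S}{\hat S'}|\le2^{-|\mathcal B|}+3K\epsilon_L .
\]

It follows that $\E[1_G1_{G'}\ip{\hat S}{\hat S'}^2]\le(5K\epsilon_L)^2$. The left side is the squared Hilbert--Schmidt norm of the operator $v\mapsto\E[1_G\ip{v}{\hat S}\hat S]$. The norm of that operator is therefore at most $5K\epsilon_L\le\exp\{-(\log L)^{1.4}\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix a large $L$ and let $\gamma=(\log L)^{1.2}$. For $A=S_{0,L}$, define
\[
Z=\|A\|_1\,e^{-\gamma1_G},\qquad \beta_m=\sup_{z\in\cH^{\otimes m},\,\|z\|=1}\E\big[\ip{z}{A_m}^2/Z^2\big].
\]
Proposition~\ref{prop:block} gives $\beta_m\le e^{2\gamma}\exp\{-(\log L)^{1.4}\}+1\le2$. If $V$ is the $1$-variation of $x$ on $[0,L]$, then also
\[
\beta_m\le e^{2\gamma}\{4^{-m}+\Prob(V>m/6)\}\le e^{2\gamma}(4^{-m}+CLe^{-cm/L}).
\]
Using the first bound for $m\le L^3$ and the second for $m>L^3$ gives $\sum_m\beta_m^{1/2}\le2L^3$.

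Let $J=\lfloor n/L\rfloor$. Write $S_{0,n}=A^1\cdots A^JA'$, where each $A^j$ covers $L$ steps and has weight $Z_j$, and $A'$ covers the remainder. Give $A'$ the weight $Z'=\|A'\|_1$. The same bound $2L^3$ holds for it.

Suppose first that the pieces are independent. For a fixed choice of levels, the second moment operator of the weighted product is the tensor product of the second moment operators of its factors. Its norm is the product of the corresponding numbers $\beta_m$. Summing over levels with Minkowski's inequality, and then using (M1) to remove independence, we obtain for every unit vector $v$
\begin{equation}\label{eq:tensor}
\left(\E\left[\frac{\ip{v}{S_{0,n}}^2}{(Z_1\cdots Z_JZ')^2}\right]\right)^{1/2}\le(CL^3)^{J+1},
\end{equation}
where $C$ does not depend on $L$. By \eqref{eq:mean} and $\Prob(G)\ge1/2$,
\[
\E\log Z+\log(CL^3)\le\lambda L+C(\log L)^{1.1}-\gamma/2\le\lambda L-4
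\]
once $L$ is large enough. Fix such an $L$.

Each of the following three events has probability at most $Ce^{-cJ}$, with constants that may depend on $L$ but not on $v$:
\[
\sum_{j=1}^J\log Z_j>J(\E\log Z+1),\qquad\log Z'>J,\qquad\frac{|\ip{v}{S_{0,n}}|}{Z_1\cdots Z_JZ'}>e^J(CL^3)^{J+1}.
\]
For the third event, use \eqref{eq:tensor}. For the second, use the exponential moment of the increments. For the first, note that $|\log Z|\le V+\gamma$ has an exponential moment. Split the indices $j$ into residue classes modulo a large constant $g$, and apply Cram\'er's bound within each class. Dependence costs a factor $1+Ce^{-cg}$ per term, which is smaller than the gain per term when $g$ is large.

Outside the three events, $|\ip{v}{S_{0,n}}|\le CL^3e^{\lambda JL-J}$. This proves the first assertion, for a sufficiently small $\delta>0$. For the second, condition on $y$ and take $v$ to be its normalised signature on $[0,n]$. Then apply the Borel--Cantelli lemma and \eqref{eq:lambda}. \qed

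\subsection{Proofs of the results on ABC}\label{app:abc}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
Put $s_i=\|\Sig(x^{(i)})\|$ and $R=e^{(\lambda_0-\delta)n}$. Condition on the simulations and apply Theorem~\ref{thm:main} to $y$. With probability at least $1-Ne^{-\delta n}$, we have $|\ip{\Sig(x^{(i)})}{\Sig(y)}|\le Rs_i$ for every $i$. On this event,
\[
\cD_1(x^{(i)},y)-\cD_1(x^{(j)},y)\ge s_i^2-s_j^2-2R(s_i+s_j)=(s_i+s_j)(s_i-s_j-2R).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Cut the path into $J=\lfloor n^{1/3}\rfloor$ pieces whose lengths differ by at most one, with signatures $A^j$. Then $\log\|S_{0,n}\|$ equals $\sum_j\log\|A^j\|$ minus $J-1$ terms of the form $\Lambda$. By \eqref{eq:join} with $L=n$ and $\tau=n^{0.6}$, these terms sum to at most $n^{0.94}$, except with probability $Cn\exp(-cn^{0.3})$.

The variables $(J/n)\log\|A^j\|$ are non-negative and have bounded second moments. Their means are at least $\lambda-o(1)$, by \eqref{eq:compare} and \eqref{eq:mean}. For independent non-negative variables $Y_j$, the inequality $e^{-y}\le1-y+y^2/2$ gives
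\[
\Prob\Big\{\sum_j(Y_j-\E Y_j)\le-t\Big\}\le\exp\Big\{-t^2\Big/\Big(2\sum_j\E Y_j^2\Big)\Big\}.
\]
Apply this to even and odd $j$ separately, using (M2). We find that $\sum_j\log\|A^j\|\ge(\lambda-\epsilon/2)n$, except with probability $4e^{-cJ}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:abc}]
Write $\lambda_0=\lambda_{\theta_0}$. By \eqref{eq:notmin}, there is $\epsilon\in(0,\delta)$ with $\pi\{\lambda_\theta<\lambda_0-\epsilon\}>0$. By \eqref{eq:lambda} and Fatou's lemma, for large $n$ a simulation has signature norm at most $e^{(\lambda_0-\epsilon)n}$ with probability bounded away from zero. Since $M/N\to0$, at least $M$ simulations have this property, with probability tending to one. By Proposition~\ref{prop:rank}, again with probability tending to one, every retained simulation then has signature norm at most $3e^{(\lambda_0-\epsilon)n}$.

For fixed $L$, the quantity $\log\|S_{0,L}\|_1$ is a non-negative continuous function of the increments. Its expectation under $P_\theta$ is therefore lower semicontinuous at $\theta_0$. Taking $L$ large in \eqref{eq:mean}, we find a neighbourhood $U$ of $\theta_0$ on which the assumptions hold uniformly and $\lambda_\theta\ge\lambda_0-\epsilon/4$.

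By Proposition~\ref{prop:lower}, a simulation from any $\theta\in U$ has signature norm at most $3e^{(\lambda_0-\epsilon)n}$ with probability at most $\exp(-n^{0.28})$. A union bound over the $N\le\exp(n^{1/4})$ simulations completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gram}]
By Proposition~\ref{prop:lower}, with probability tending to one all $N$ signatures have norm at least $e^{(\lambda-\delta/2)n}$. Apply Theorem~\ref{thm:main} to each pair, conditioning on one member. Every off-diagonal entry is then at most $e^{-\delta n/2}$ in absolute value, except with additional probability $N^2e^{-\delta n}$. The operator norm of the off-diagonal part is at most $Ne^{-\delta n/2}\le e^{-\delta n/3}$.
\end{proof}

\end{document}
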